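# First-Order Efficiency of Rank Charts for Monitoring Profiles, Uniformly in the Number of Design Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Profiles are often monitored without knowing the in-control (IC) regression function or the error distribution. We study the cost of not knowing them, for a fixed design with i.i.d. errors. Take any chart that knows both, for an error distribution $G$ with a sufficiently regular positive density, and let $D(\delta)$ be its average run length (ARL) under a shift $\delta$. We prove that a self-starting rank chart exists with the same nominal false alarm rate and with ARL at most $(1+\varepsilon)D(\delta)+C$, simultaneously for all shifts within a given sup-norm bound. Its IC run length is exactly geometric for every regression function and continuous error distribution. If the errors instead follow any $F$ with finite Fisher information $I(F)$, the same chart has ARL at most $(1+\varepsilon)D(\delta)I(G)/I(F)+C$ for all shifts that are small in sup norm. These bounds require the number of pre-change profiles and the IC ARL to be at least $CD(\delta)$. The constants do not depend on the number of design points, and no smoothness is assumed of the regression function or the shift. Hence, for any class of small shifts, one rank chart is first-order minimax under all regular error distributions. The charts are shown to exist, but no efficient algorithm is given.

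**Key words and phrases:** Asymptotic relative efficiency, Change point, Comparison of experiments, Distribution-free, Profile monitoring, Self-starting chart, Statistical process control.

## 1. Introduction

When the output of a process is a curve, statistical process control (SPC) amounts to checking that a regression function stays the same over time (Woodall et al. (2004)). The IC curve and the error distribution are rarely known. Neither is the shape of the out-of-control (OC) shift, and with many design points, the search for that shape can account for most of the detection delay.

Zou, Qiu and Hawkins (2009) addressed these unknowns together. Their adaptive change-point (ACP) chart is self-starting, selects its bandwidth from the data, and has bootstrap control limits. They argued that it is close to optimal over a wide range of shifts. Their theory, however, concerns a single test statistic, and their run-length evidence is numerical. The underlying question remains: can a chart that knows neither the IC curve nor the error distribution do as well as one that knows both, whatever the shifts of interest?

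Existing results answer parts of this question.

First, ranks are fully efficient in fixed dimension (Chernoff and Savage (1958); Hájek (1962, 1974)). Delay guarantees with an unknown IC distribution are given by Gordon and Pollak (1995), Bhattacharyya and Ramdas (2026), and Saha and Ramdas (2026). These are primarily results for given pre-change and post-change laws. Chen, Zi and Zou (2016) obtain exact distribution-free false alarm control for multivariate data.

Second, sharp results for function classes are mostly Gaussian (Spokoiny (1996); Ingster and Suslina (2003)), and rank versions have been developed class by class (e.g., Rohde (2008)). Asymptotic equivalence transfers Gaussian results to other known error laws (Grama and Nussbaum (2002)), but it requires smoothness. Such equivalences can fail for rough classes (Brown and Zhang (1998)).

Third, Fisher information governs certain high-dimensional detection thresholds for particular priors (Perry et al. (2018)) or restricted classes of statistics (Kunisky (2025)). Second-moment lower bounds can also be transferred between noise models (Choi, Patil and Rinaldo (2026)). These results do not transfer the power function of an arbitrary test.

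In this article, we give a positive first-order answer with no structural assumption on the shifts. For regular errors, the OC ARL function of *every* oracle chart can be reproduced over bounded shifts by an exactly distribution-free chart. For small shifts, that chart also adapts to every error distribution with finite Fisher information. The delays concerned must be short relative to both the IC ARL and the IC history. All constants are free of the number of design points. To our knowledge, the corresponding fixed-sample result is also new.

The proof compares experiments one design point at a time, and only for testing the IC law against mixtures of OC laws. Such a comparison survives products, by an argument familiar from the "less noisy" order of information theory (Körner and Marton (1977); Polyanskiy and Wu (2017)). It can be verified because the second moment of a mixing distribution cannot cancel, and so controls all higher-order terms.

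The chart is described in Section 2, and its properties are stated in Section 3. Section 4 applies them to normal-theory procedures. Section 5 contains concluding remarks. Proofs are in the Appendix.

## 2. Methodology

Subsection 2.1 introduces the model and the benchmark. Subsection 2.2 turns the benchmark into rank tests, and Subsection 2.3 combines them into a chart. The false alarm rate is made exact in Subsection 2.4.

### 2.1. Change-point model, oracle charts and rank charts

Profiles are observed at fixed design points $x_1,\dots,x_n$, according to

$$y_{ij}=g(x_i)+\delta_i1\{j>\tau\}+e_{ij},\qquad i=1,\dots,n,\quad j=1,2,\dots \tag{2.1}$$

The errors are i.i.d. with a continuous distribution $F$. The function $g$ and the shift $\delta\in\mathbb R^n$ are arbitrary, and the process is IC if $\delta=0$.

A chart is a possibly randomized stopping time $T\ge1$. Following Zou, Qiu and Hawkins (2009), we control the conditional false alarm probability:

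$$\Pr\nolimits_{\rm IC}(T=t)\le\alpha\Pr\nolimits_{\rm IC}(T\ge t),\qquad t\ge1, \tag{2.2}$$

where $0<\alpha<1$. The IC ARL is then at least $1/\alpha$. The OC performance is measured by

$${\rm ARL}_\tau(T;F,\delta)=E(T-\tau\mid T>\tau).$$

An *oracle chart for $G$* is a chart $T^\circ$ that may use $g$, and that need satisfy (2.2) only for that $g$ and $F=G$. We write $D(\delta)={\rm ARL}_0(T^\circ;G,\delta)$.

A *rank chart* uses only the ordering of $y_{i1},\dots,y_{it}$ at each design point, together with independent randomization. Its behavior never depends on $g$, and its IC behavior does not depend on $F$.

**Remark 1** Using $\tau=0$ in the benchmark favors the oracle. Given any chart satisfying (2.2) and any $\tau$, an oracle can simulate $\tau$ IC profiles conditionally on no signal, and then continue with the real data. This gives an oracle chart with $D(\delta)={\rm ARL}_\tau(T;G,\delta)$ for every $\delta$. □

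### 2.2. Replacing oracle tests by rank tests

An *oracle test of length $N$* is a randomized test of $\delta=0$ based on $N$ shifted profiles, with known $g$ and error distribution $G$. A *rank test* uses the orderings, at each design point, of some unshifted *reference* profiles and some shifted *new* profiles.

A rank test $\psi$ *$\varepsilon$-matches* an oracle test $\varphi$ at $(F,\delta)$ if

$$E_{\rm IC}\,\psi\le(1+\varepsilon)E_{\rm IC}\,\varphi,\qquad E_{F,\delta}(1-\psi)\le(1+\varepsilon)E_{G,\delta}(1-\varphi).$$

A *block of type $(k,m)$* consists of $k$ reference profiles and $m$ new ones. It yields one ordering of $k+m$ responses at each design point. Orderings are *$\kappa$-blurred* if each is independently replaced, with probability $\kappa$, by a uniformly random ordering.

Fix $G$ and $\varepsilon\in(0,1)$. A *scheme* consists of a type $(k,m)$, a number $\kappa\in(0,1)$, a set $\mathcal F$ of error distributions, and positive constants $r,\rho,C_0$, with the following property.

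> For all $n$ and $N$, every oracle test of length $N$ is $(\varepsilon/2)$-matched, at all $F\in\mathcal F$ and $\|\delta\|_\infty\le r$, by a single test. This test uses the $\kappa$-blurred orderings of disjoint blocks of type $(k,m)$, containing at most $d=\lceil\rho N+C_0\rceil$ new profiles in total.

Lemma 6 in the Appendix supplies the sequence of schemes that we use.

Apply a scheme to the oracle test $1\{T^\circ\le N\}$, whose size is at most $\alpha N$. If $N\ge(1+\varepsilon)D(\delta)$, Markov's inequality bounds its type II error by $1/(1+\varepsilon)$. The matching test therefore has size at most $a=2\alpha N$ and power at least $\varepsilon/4$. When $a<1$, Lemma 7 converts it into a rank test $\psi_N$ with

$$E_{\rm IC}\,\psi_N\le a^{1+\zeta},\qquad E_{F,\delta}(1-\psi_N)\le4a^\zeta/\varepsilon. \tag{2.3}$$

Here $\zeta>0$ depends only on the scheme. The second bound holds for $F\in\mathcal F$, $\|\delta\|_\infty\le r$ and $N\ge(1+\varepsilon)D(\delta)$. The test needs at most $d$ new and $kd$ reference profiles.

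### 2.3. Phase II SPC

The $j$th scheme is given a small constant $c_j>0$, specified in the proof of Theorem 1, with $c_j\to0$. It is used with every $N$ of the form $\lceil(1+\varepsilon)^i\rceil$, $i\ge0$, such that $\alpha N\le c_j$. For each such pair $(j,N)$, put $w=\lceil\varepsilon d\rceil$ and $J=\lceil2/\zeta\rceil$, and proceed as follows.

- Divide time into consecutive intervals of length $w$. In each interval, select one inspection time uniformly and independently.
- At an inspection time $t$, apply $\psi_N$ once for each $l=1,\dots,J$. The new profiles are the latest $d$. The reference profiles are the $kd$ consecutive ones ending at time $t-l(k+8)d$. Skip an application if these are unavailable.
- Signal if any application rejects.

In addition, signal at each time with probability $\alpha/4$, independently of everything else. Let $T'$ be the time of the first signal. The use of geometrically spaced windows is standard; see Lai (1995).

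### 2.4. Attaining the nominal false alarm rate

We show below that $\alpha_t=\Pr_{\rm IC}(T'=t\mid T'\ge t)\le\alpha$. The numbers $\alpha_t$ depend on neither $g$ nor $F$. Our final chart $T$ adds an independent signal at time $t$ with probability $(\alpha-\alpha_t)/(1-\alpha_t)$. Its conditional false alarm probability is then exactly $\alpha$, and its OC ARL is at most that of $T'$.

## 3. Main Results

We use two conditions on error distributions.

**(C1)** The distribution has a positive, twice continuously differentiable density $p$, and for all finite $R,q\ge1$,

$$\int\sup_{|\theta|\le R}\left\{\frac{(p+|p'|+|p''|)(x-\theta)}{p(x)}+\frac{p(x)}{p(x-\theta)}\right\}^q p(x)\,dx<\infty .$$

**(C2)** The distribution $F$ has an absolutely continuous density $f$ with $I(F)=\int f'^2/f<\infty$.

Condition (C1) implies (C2). It holds for the normal, logistic and Student $t$ distributions, including the Cauchy.

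**Theorem 1** *Let $G$ satisfy (C1), and fix $R<\infty$ and $\varepsilon\in(0,1)$. For every $n$, $\alpha$ and oracle chart for $G$, with OC ARL function $D$, there is a rank chart $T$ whose IC run length is geometric with mean $1/\alpha$ for all $g$ and continuous $F$, and which has the following two properties.*

*(i) For all $\|\delta\|_\infty\le R$,*
$${\rm ARL}_\tau(T;G,\delta)\le(1+\varepsilon)D(\delta)+C.$$

*(ii) For every $F$ satisfying (C2) and all $\|\delta\|_\infty\le\eta$,*
$${\rm ARL}_\tau(T;F,\delta)\le(1+\varepsilon)\frac{I(G)}{I(F)}D(\delta)+C.$$

*Both bounds hold provided $\min(\tau,1/\alpha)\ge CD(\delta)$. The constants $C<\infty$ and $\eta>0$ depend only on $G,R,\varepsilon$ and, in (ii), on $F$. The chart does not depend on $F$.*

The bounds are simultaneous in $\delta$. Within their range, any adaptation of the oracle to magnitude, smoothness, sparsity or location is inherited by $T$.

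For a nonempty $\Theta\subset\mathbb R^n$, let $D^*(\Theta,F)$ be the infimum of $\sup_{\delta\in\Theta}D(\delta)$ over oracle charts for $F$.

**Corollary 1** *For every $n,\alpha,\Theta$ and $\varepsilon\in(0,1)$, there is one rank chart $T$ satisfying (2.2) such that, for every $F$ satisfying (C1),*

$$D^*(\Theta,F)\le\sup_{\delta\in\Theta}{\rm ARL}_\tau(T;F,\delta)\le(1+\varepsilon)D^*(\Theta,F)+C,$$

*provided $\Theta\subset[-\eta,\eta]^n$ and $\min(\tau,1/\alpha)\ge CD^*(\Theta,F)$. Here $C$ and $\eta>0$ depend only on $F$ and $\varepsilon$.*

These results rest on a fixed-sample theorem, which holds at every significance level.

**Theorem 2** *Let $G$ satisfy (C1), let $F$ satisfy (C2), and fix $R<\infty$ and $\varepsilon\in(0,1)$. There are $C$ and $\eta>0$ such that the following hold for all $n$ and $N$, every oracle test $\varphi$ of length $N$, and samples of $m_0$ reference and $d$ new profiles.*

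*(i) If $d\ge(1+\varepsilon)N+C$ and $m_0\ge Cd$, some rank test $\varepsilon$-matches $\varphi$ at $(G,\delta)$ for all $\|\delta\|_\infty\le R$.*

*(ii) If*
$$\frac{m_0d}{m_0+d}\ge(1+\varepsilon)\frac{I(G)}{I(F)}N+C,$$
*some rank test, which may depend on $F$, $\varepsilon$-matches $\varphi$ at $(F,\delta)$ for all $\|\delta\|_\infty\le\eta$.*

Part (ii) is the classical two-sample Pitman efficiency formula, made uniform in the dimension and in the test being imitated.

The bound on the shifts cannot be dropped, and (C1) cannot be weakened to (C2).

**Proposition 1** *Theorem 1(i) is false for $R=\infty$, even for normal $G$. If $G$ is the Laplace distribution, both parts of Theorem 1 are false with $F=G$, however small $R$ and $\eta$ are.*

## 4. Application to Normal-Theory Procedures

Take $G=N(0,\sigma^2)$ and any chart satisfying (2.2) under $G$, such as the ACP chart with exact normal-theory control limits. By Remark 1, its OC ARL function at any fixed change point can serve as $D$.

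If $F$ satisfies (C2) and has variance $\sigma^2$, then $I(G)/I(F)=1/\{\sigma^2I(F)\}\le1$, with equality only for normal $F$. So, in the range of Theorem 1(ii), the rank chart is to first order at least as fast under $F$ as the original chart is under normality. This is an analogue of the Chernoff–Savage phenomenon for arbitrary profile charts. Table 1 gives the factor for three of the distributions simulated by Zou, Qiu and Hawkins (2009). Their fourth, the uniform, does not satisfy (C2).

Table 1. First-order delay factor in Theorem 1(ii), relative to normal errors of equal variance.

| $F$ | Variance | $I(F)$ | Factor |
|---|---|---|---|
| $N(0,1)$ | 1 | 1 | 1 |
| $t(5)$ | 5/3 | 3/4 | 0.8 |
| $\chi^2(5)-5$ | 10 | 1/2 | 0.2 |

Lower bounds transfer as well. Let $N_F(a,b)$ be the smallest number of profiles needed, with $g$ and $F$ known, for a test of size at most $a$ and type II error at most $b$ on $\Theta$. An oracle can simulate reference profiles. Thus, for $F,G$ satisfying (C1) and any $\Theta\subset[-\eta,\eta]^n$, Theorem 2(ii) gives

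$$I(F)\,N_F\big((1+\varepsilon)a,(1+\varepsilon)b\big)\le(1+\varepsilon)I(G)\,N_G(a,b)+C,$$

and the same holds with $F$ and $G$ interchanged.

## 5. Concluding Remarks

Under the stated conditions, exact distribution-free validity and an unknown IC curve cost nothing to first order. For small shifts, neither does adaptation to the error distribution. The IC history required is a constant multiple of the oracle's delay, however many design points there are and however rough the IC curve is.

Several limitations remain. The rank tests come from a minimax argument over exponentially many outcomes. The constants are not explicit and may be large, so the bounds give a delay ratio near one only for long delays. Adaptation to an unspecified $F$ is proved only for small shifts, and we do not know whether it extends to all bounded shifts. Random designs and correlated errors are not covered.

## Appendix: Technical Details

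### A.1. Comparing experiments at one design point

An *experiment* $A$ with input set $U$ consists of a null law and likelihood ratios $\ell^A_u$, $u\in U$. Expectations $E_0$ and norms $\|\cdot\|_q$ refer to the null law. All priors $\pi$ are finitely supported, and $\ell^A_\pi=\int\ell^A_u\,d\pi$.

Fix $K\ge1$. Let $h(x,y)=(x^{-K}+y^{-K})^{-1/K}$, with $h=0$ if $xy=0$. This function is homogeneous of degree one, and

$$2^{-1/K}\min(x,y)\le h(x,y)\le\min(x,y). \tag{A.1}$$

Smoothing the Bayes risk by power means goes back to Arimoto (1971). We say that $A$ *dominates* $B$ if

$$E_0h(\lambda,\ell^A_\pi)\le E_0h(\lambda,\ell^B_\pi)\quad\text{for all }\lambda>0\text{ and all }\pi .$$

**Lemma 1** *Suppose $A$ has finitely many outcomes and dominates $B$. For every $M$ and every test $\varphi$ based on $M$ independent uses of $B$, there is a test $\psi$ based on $M$ independent uses of $A$ such that*

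$$E_0\psi\le2^{1/K}E_0\varphi,\qquad E_{\mathbf u}(1-\psi)\le2^{1/K}E_{\mathbf u}(1-\varphi)\quad\text{for all }\mathbf u\in U^M.$$

*Proof.* Fix a prior $\Pi$ on $U^M$, and replace the uses of $B$ by uses of $A$ one at a time. At step $j$, condition on the other $M-1$ outcomes $z$. The mixture likelihood ratio equals $v(z)\ell_{\pi_z}$, where $v(z)$ is the mixture likelihood ratio of $z$ and $\pi_z$ is the posterior law of $u_j$ given $z$. Neither depends on which experiment occupies position $j$.

Under the null, the $j$th outcome is independent of $z$. Also $h(\lambda,v\ell)=v\,h(\lambda/v,\ell)$ for $v>0$, and $h(\lambda,0)=0$. By domination, the replacement does not increase the null expectation of $h$. After $M$ steps, (A.1) gives

$$E_0\min(\lambda,\ell^A_\Pi)\le2^{1/K}E_0\min(\lambda,\ell^B_\Pi)\le2^{1/K}\Big\{\lambda E_0\varphi+\int E_{\mathbf u}(1-\varphi)\,d\Pi\Big\}.$$

The left side is the minimum over $\psi$ of $\lambda E_0\psi+\int E_{\mathbf u}(1-\psi)\,d\Pi$. So every convex combination of finitely many of the required inequalities is satisfied by some $\psi$. Combinations involving only one kind of error are handled by $\psi\equiv0$ or $\psi\equiv1$.

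By the minimax theorem, any finitely many of the inequalities can be satisfied together. The set of tests is compact, so all of them can. □

We restate domination in terms of divergences. Writing derivatives with respect to the second argument, put

$$\omega(y)=\frac{h(\lambda,1)+h'(\lambda,1)(y-1)-h(\lambda,y)}{|h''(\lambda,1)|}.$$

Then $A$ dominates $B$ if and only if $E_0\omega(\ell^A_\pi)\ge E_0\omega(\ell^B_\pi)$ for all $\lambda$ and $\pi$. Direct calculation gives

$$h''(\lambda,y)=-(K+1)\lambda^{-K}y^{K-1}\{1+(y/\lambda)^K\}^{-2-1/K},$$

so $d\log|h''|/d\log y$ lies between $-K-2$ and $K-1$. Hence $\omega$ is convex, $\omega(1)=\omega'(1)=0$, and, uniformly in $\lambda$,

$$y_*^{-K-2}\le\omega''(y)\le y_*^{K+2},\qquad y_*=\max(y,1/y). \tag{A.2}$$

Now let $G$ satisfy (C1), and put $\ell_\theta(x)=p(x-\theta)/p(x)$. Let $\ell^{(m)}_\theta$ be the likelihood ratio of $m$ independent observations from $G(\cdot-\theta)$. By (C1) and dominated convergence, $\theta\mapsto\ell^{(m)}_\theta$ is twice continuously differentiable in every $L^q$, $q<\infty$. Dots denote derivatives in $\theta$. For a prior on $[-R,R]$, write

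$$\mu_1=\int\theta\,d\pi,\qquad\mu_2=\int\theta^2d\pi,\qquad s=|\mu_1|+\mu_2.$$

Taylor's formula, and Jensen's inequality applied to $1/\ell_\pi^{(m)}$, give

$$\|\ell^{(m)}_\pi-1\|_q\le Cs,\qquad\|(\ell^{(m)}_\pi)_*\|_q\le C, \tag{A.3}$$

where $C$ depends only on $G,R,m,q$.

The next lemma bounds from below the value of one additional observation.

**Lemma 2** *Let $m\ge2$, $X=\ell^{(m)}_\pi$ and $Y=\ell^{(m+1)}_\pi$. Then $E_0\omega(Y)-E_0\omega(X)\ge cs^2$, where $c>0$ depends only on $G,R,m,K$.*

*Proof.* Constants may change from line to line. Let $z(x)$ be the sign of $x$ minus the median of $G$, and put $b(\theta)=E_\theta z$. Then $b(0)=0$ and $b'>0$. On $[-R,R]$ we have $b(\theta)^2\ge c\theta^2$ and $|b(\theta)-b'(0)\theta|\le C\theta^2$.

The sign of one observation, and the product of the signs of two, have null mean zero and norm one. Thus $\|X-1\|_2$ is at least $|\int b\,d\pi|$ and at least $\int b^2d\pi$. It follows that $\|X-1\|_2\ge cs$.

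Next,

$$\|\ell_\pi^{(m)}-1\|_2^2=\sum_{j\ge1}\binom mj\iint\langle\ell_\theta-1,\ell_{\theta'}-1\rangle^j\,d\pi\,d\pi.$$

Each double integral is nonnegative, being a squared norm, and $\binom{m+1}j\ge(1+1/m)\binom mj$ for $j\ge1$. Since $X$ is the conditional expectation of $Y$ given the first $m$ observations,

$$\|Y-X\|_2^2=\|Y-1\|_2^2-\|X-1\|_2^2\ge\|X-1\|_2^2/m\ge cs^2.$$

Put $V=\max(X_*,Y_*)^{K+2}$. Expand $\omega(Y)$ about $X$, and note that the linear term has mean zero. By (A.2) and the Cauchy–Schwarz inequality,

$$E_0\omega(Y)-E_0\omega(X)\ge E_0\frac{(Y-X)^2}{2V}\ge\frac{\|Y-X\|_2^4}{2\|Y-X\|_4^2\|V\|_2}\ge cs^2,$$

where the last step uses (A.3). □

**Lemma 3** *Let $G$ satisfy (C1). Fix $K\ge1$, $\varepsilon\in(0,1)$ and $\gamma,\Gamma>0$. Let $Z$ be a function on a finite set, with mean 0 and variance 1 under the uniform law, which is the null law. For every sufficiently large $L$, there is $\eta>0$ with the following property. Suppose each input $u$ specifies a law $P_u$ on this set and a number $\theta(u)$, with*

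$$|\theta(u)|\le\eta,\qquad|E_uZ-\gamma\theta(u)|\le\Gamma\theta(u)^2.$$

*Then $L$ independent draws from $P_u$ dominate $L'=\lfloor(1-\varepsilon)L\gamma^2/I(G)\rfloor$ independent observations from $G(\cdot-\theta(u))$.*

*Proof.* Fix a prior on the inputs, and let $\mu_1,\mu_2$ be the moments of $\theta(u)$. The case $\mu_2=0$ is trivial. Let $X$ and $Y$ be the mixture likelihood ratios of the first and second experiments. Put

$$\Lambda^2=L\gamma^2\mu_1^2+L^2\gamma^4\mu_2^2/2,$$

so that $\sqrt L\mu_2=O(L^{-1/2})\Lambda$. Below, $o(1)$ refers to $\eta\to0$ with $L$ fixed. All bounds are uniform in the prior and in $\lambda$.

Write $b_u=E_uZ$. Bessel's inequality, applied to the orthogonal statistics $\sum_jZ_j$ and $\sum_{j<l}Z_jZ_l$, gives

$$\|X-1\|_2^2\ge\chi^2:=L\Big(\int b_u\,d\pi\Big)^2+\binom L2\Big(\int b_u^2\,d\pi\Big)^2.$$

Here $|\int b_u\,d\pi-\gamma\mu_1|\le\Gamma\mu_2$ and $\int b_u^2\,d\pi=\gamma^2\mu_2\{1+o(1)\}$. Thus $\chi=\Lambda\{1+O(L^{-1/2})+o(1)\}$.

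Let $X'=1+\chi(X-1)/\|X-1\|_2$. It lies between 1 and $X$, so $\omega(X)\ge\omega(X')$. The outcome space is a fixed finite set and $\chi=o(1)$, so $\|X'-1\|_\infty=o(1)$. By (A.2),

$$2E_0\omega(X)\ge\Lambda^2\{1-O(L^{-1/2})-o(1)\}. \tag{A.4}$$

For the second experiment, with observations $\xi_1,\dots,\xi_{L'}$, we have in $L^2$

$$Y-1=\mu_1\sum_j\dot\ell_0(\xi_j)+\mu_2\sum_{j<l}\dot\ell_0(\xi_j)\dot\ell_0(\xi_l)+\frac{\mu_2}2\sum_j\ddot\ell_0(\xi_j)+o(\mu_2).$$

The first two terms are orthogonal, with total squared norm at most $(1-\varepsilon)\Lambda^2$. Since $E_0\ddot\ell_0=0$, the third has norm $O(\sqrt L\mu_2)$.

By (A.2), $2\omega(Y)\le(Y-1)^2Y_*^{K+2}$. Moreover, $Y_*^{K+2}-1\le(K+2)Y_*^{K+2}|Y-1|$. So (A.3) gives $2E_0\omega(Y)\le\|Y-1\|_2^2+C_Ls^3$. As $s^3=o(\Lambda^2)$,

$$2E_0\omega(Y)\le\Lambda^2\{1-\varepsilon+O(L^{-1/2})+o(1)\}.$$

Compare this with (A.4), taking first $L$ large and then $\eta$ small. □

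### A.2. Rank tests

Part (ii) of the next lemma is classical (Hájek and Šidák (1967)). Part (i) shows that translation invariance provides a second derivative under (C2) alone.

**Lemma 4** *Let $F$ satisfy (C2). Let $Z$ be a function of the ordering of $k$ observations from $F$ and $m$ from $F(\cdot-\theta)$, and put $b_F(\theta)=E_{F,\theta}Z$.*

*(i) The function $b_F$ is twice differentiable, with $|b_F''|\le\|Z\|_\infty\sqrt{km}\,I(F)$.*

*(ii) For $\varepsilon\in(0,1)$ and $k+m$ sufficiently large, there is a $Z$ with null mean 0 and variance 1 such that $b_F'(0)>0$ and $b_F'(0)^2>(1-\varepsilon)I(F)km/(k+m)$.*

*Proof.* (i) Shift the two samples by $\theta_1$ and $\theta_2$. The mean of $Z$ is then $b_F(\theta_2-\theta_1)$. Each sample's joint density is continuously differentiable in $L^1$ as a function of its shift. The derivatives have $L^1$ norms at most $\sqrt{kI(F)}$ and $\sqrt{mI(F)}$. Differentiating once in $\theta_1$ and once in $\theta_2$ proves the claim.

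(ii) Put $t=k+m$. Let $a_t(j)$ be the expectation of $-f'/f$ at the $j$th of $t$ order statistics, and set $I_t=t^{-1}\sum_ja_t(j)^2$. Then $I_t$ is the second moment of the conditional expectation of $-f'(e_1)/f(e_1)$ given the ordering of $e_1,\dots,e_t$. These orderings determine $e_1$ almost surely as $t\to\infty$. By martingale convergence, $I_t\to I(F)$.

The sum of $a_t$ over the ranks of the new observations has null mean zero and variance $kmI_t/(t-1)$. It is the conditional expectation of the score for $\theta$ given the ordering. Its standardized version $Z$ therefore has $b_F'(0)=\{kmI_t/(t-1)\}^{1/2}$. □

*Proof of Theorem 2.* Choose $K$ with $2^{1/K}\le1+\varepsilon$.

(i) Fix $m\ge\max(2,1/\varepsilon)$. Let $A$ be the $\kappa$-blurred ordering of a block of type $(k,m+1)$ at one design point, with error distribution $G$ and input $\theta\in[-R,R]$. Let $\mathcal P_k$ denote null conditional expectation given the unblurred ordering. On the null probability space of the observations, we may represent its likelihood ratios as

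$$\ell^A_\theta-1=(1-\kappa)\mathcal P_k(\ell^{(m+1)}_\theta-1).$$

By martingale convergence, $\mathcal P_k$ tends strongly to the identity on square-integrable functions of the new observations. The convergence is uniform on the $L^2$-compact set

$$\{\dot\ell_0^{(m+1)}\}\cup\{\ddot\ell_\theta^{(m+1)}:|\theta|\le R\}.$$

With $X,Y$ as in Lemma 2, Taylor's formula therefore gives $\|\ell^A_\pi-Y\|_2\le\Delta s$ for all $\pi$, where $\Delta\to0$ as $k\to\infty$ and $\kappa\to0$.

By (A.2) and (A.3), $\|\omega'(Y)\|_2\le Cs$. Convexity of $\omega$ and Lemma 2 now yield

$$E_0\omega(\ell^A_\pi)\ge E_0\omega(Y)-C\Delta s^2\ge E_0\omega(X)+(c-C\Delta)s^2.$$

So, for suitable $k$ and $\kappa>0$, $A$ dominates $m$ oracle observations. Apply Lemma 1 with $M=n\lceil N/m\rceil$. The resulting test uses $(m+1)\lceil N/m\rceil\le(1+\varepsilon)N+m+1$ new profiles and $k\lceil N/m\rceil$ reference profiles.

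(ii) Let $\varepsilon'$ be a small multiple of $\varepsilon$. Choose an integer $t\ge1/\varepsilon'$ such that Lemma 4(ii) holds with $\varepsilon'$ whenever $k+m\ge t$. Put $H=m_0d/(m_0+d)$ and $d_0=\min(m_0,d)$. We may assume $d_0\ge H\ge t$.

Discard profiles so that neither sample exceeds $td_0$. Then divide each sample into $B=\lfloor d_0/t\rfloor$ equal groups, discarding remainders. This produces $B$ blocks of a type $(k,m)$ with $t\le k,m\le2t^2$. Each of the two discarding steps retains at least the fraction $t/(t+1)$ of $H$. With $\gamma=b_F'(0)$ from Lemma 4(ii), we obtain

$$B\gamma^2\ge(1-\varepsilon')^3I(F)H.$$

By Lemmas 4(i) and 3, for large $L$ and small shifts, $L$ blocks at one design point dominate $L'\ge(1-\varepsilon')^2L\gamma^2/I(G)$ oracle observations. Only finitely many types occur, so $L$ and $\eta$ can be chosen uniformly. Finally,

$$\lfloor B/L\rfloor L'\ge(1-\varepsilon')^5HI(F)/I(G)-L'\ge N,$$

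if $\varepsilon'$ is small enough and $C$ is large enough. Lemma 1 completes the proof. □

### A.3. Adaptation to the error distribution

The slope $b_F'(0)$ is unknown, but it is the same at every design point. The next lemma deals with such a common factor. Its first step is Birnbaum's (1955) reduction to convex acceptance regions.

**Lemma 5** *For $\varepsilon\in(0,1)$, there is $\varepsilon_0\in(0,\varepsilon)$ with the following property. For any test $\varphi$ of $\theta=0$ in the model $N(\theta,{\rm Id})$, in any dimension, there is a test $\varphi'$ such that*

$$E_0\varphi'\le(1+\varepsilon)E_0\varphi,\qquad E_{c\theta}(1-\varphi')\le(1+\varepsilon)E_\theta(1-\varphi)$$

*for all $\theta$ and all $c\in[1,1+\varepsilon_0]$.*

*Proof.* If $E_0\varphi\ge1/(1+\varepsilon)$, take $\varphi'\equiv1$. Otherwise, it suffices to treat finitely many nonzero $\theta$, by weak-* compactness of the set of tests and continuity of power functions.

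Choose $\varphi'$ to minimize the largest excess of its error probabilities, at 0 and at these points, over those of $\varphi$. This excess is at most zero. By the minimax theorem, $\varphi'$ minimizes a weighted sum of these errors. Hence it accepts, almost everywhere, exactly on a set

$$\mathcal A=\Big\{y:\sum_\theta v_\theta e^{\langle\theta,y\rangle-\|\theta\|^2/2}\le v_0\Big\},$$

with nonnegative weights that are not all zero. Ties have measure zero, and $\mathcal A$ is convex.

Marginals of log-concave functions are log-concave (Prékopa (1973)), so $q(c)=\Pr_{c\theta}(\mathcal A)$ is log-concave. Also $q(0)\ge\varepsilon/2$. For $1\le c\le1+\varepsilon_0$, this gives

$$q(c)\le q(1)^cq(0)^{1-c}\le(2/\varepsilon)^{\varepsilon_0}q(1).$$

Take $\varepsilon_0$ small enough. □

**Lemma 6** *Let $G$ satisfy (C1), and fix $R$ and $\varepsilon$. There is a sequence of schemes whose first member has $\mathcal F=\{G\}$, $r=R$ and $\rho=1+\varepsilon$, and such that every $F$ satisfying (C2) is covered by a member with $\rho\le(1+\varepsilon)I(G)/I(F)$.*

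*Proof.* The proof of Theorem 2(i), with $\varepsilon/2$, gives the first scheme. For the others, let $\varepsilon'$ be a small multiple of $\varepsilon$, and take $2^{1/K}\le1+\varepsilon'$.

Given an oracle test $\varphi$ of length $N$, apply Theorem 2(ii) with standard normal errors and simulated reference profiles. Then apply Lemma 5. Using $\varepsilon'$ in both steps, we obtain a test $\varphi'$ based on $N_1\le(1+\varepsilon')^2I(G)N+C$ standard normal profiles. Its size, and its type II error at $c\delta$, are at most $(1+\varepsilon')^2$ times the size of $\varphi$ and the type II error of $\varphi$ at $\delta$, respectively. This holds for $c\in[1,1+\varepsilon_0]$ and $\|\delta\|_\infty\le\eta_1$, for some $\eta_1>0$.

Put $\kappa=\varepsilon'$. Index the remaining schemes by a type $(k,1)$, a statistic $Z$ from a countable dense set of standardized functions of the ordering, a rational $\gamma>0$, and an integer $\Gamma_1$. Set

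$$\mathcal F=\{F:\ I(F)\le\Gamma_1,\ \ c_F:=(1-\kappa)b_F'(0)/\gamma\in[1,1+\varepsilon_0]\}.$$

Take as inputs the pairs $u=(F,x)$ with $F\in\mathcal F$ and $|x|\le r$. Let $P_u$ be the law of the blurred ordering under shift $x$, and put $\theta(u)=c_Fx$. Then $E_uZ=(1-\kappa)b_F(x)$. By Lemma 4(i), $|E_uZ-\gamma\theta(u)|\le\Gamma\theta(u)^2$ with one $\Gamma$ for all of $\mathcal F$.

For small $r\le\eta_1$, Lemmas 3 and 1, with the standard normal as benchmark, transfer $\varphi'$ to a single test on blurred orderings. Under $(F,\delta)$, the corresponding normal shift is $c_F\delta$, at which $\varphi'$ is controlled. The total error factor is at most $(1+\varepsilon')^3\le1+\varepsilon/2$. The number of new profiles is at most $\rho N+C_0$, with $\rho=\{1+O(\varepsilon')\}I(G)/\gamma^2$.

By Lemma 4(ii), each $F$ satisfying (C2) belongs to one of these sets with $\gamma^2\ge\{1-O(\varepsilon')\}I(F)$. The constants in both $O(\varepsilon')$ terms are absolute, so the claim follows. □

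### A.4. Run-length properties

We use two published inequalities. On a product of finite probability spaces, let $S_\kappa$ be the averaging operator that resamples each coordinate from its own law, independently with probability $\kappa$.

**(H)** If every coordinate is uniform on $Q$ points and $\kappa>0$, there is $q=q(Q,\kappa)\in(1,2)$ such that $\|S_\kappa\psi\|_2\le\|\psi\|_q$ for any number of coordinates (Ahlswede and Gács (1976); Diaconis and Saloff-Coste (1996)).

**(RH)** For arbitrary coordinate laws, $\psi\ge0$ and $q_1<q_2<1$, we have $\|S_\kappa\psi\|_{q_1}\ge\|\psi\|_{q_2}$ whenever $1-\kappa\le(1-q_2)/(1-q_1)$ (Mossel, Oleszkiewicz and Sen (2013)).

The use of (RH) to strengthen a test follows Liu, van Handel and Verdú (2020).

**Lemma 7** *For each $Q\ge2$ and $\kappa\in(0,1)$, there is $\zeta>0$ with the following property. Let $\psi$ be a test on $\{1,\dots,Q\}^M$ of size at most $a\in(0,1)$ under the uniform law. There is a test $\psi'$ of size at most $a^{1+\zeta}$ such that, for every product law $P$ with $\kappa$-blurred version $\nu$,*

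$$E_P(1-\psi')\le a^\zeta/E_\nu\psi.$$

*Proof.* Let $S$ be the blurring operator, that is, $S_\kappa$ for the uniform law. With $q$ from (H), put $\zeta_1=(2/q-1)/3$ and $\psi'=1\{S\psi\ge a^{\zeta_1}\}$. By (H), its size is at most $a^{2/q-2\zeta_1}=a^{1+\zeta_1}$.

Put $\kappa'=\kappa/Q$. Every entry of the one-coordinate blurring kernel is at least $\kappa'$. In coordinate $j$, that kernel can therefore be written as $(1-\kappa')\mathcal K_j+\kappa'\nu_j$, where $\mathcal K_j$ is a Markov kernel taking $P_j$ to $\nu_j$. Hence $S=\mathcal KS'$, where $\mathcal K=\bigotimes_j\mathcal K_j$ and $S'$ is $S_{\kappa'}$ for the law $\nu$.

With $v=\kappa'/2$, Jensen's inequality and (RH) give

$$E_P(S\psi)^{-v}\le E_\nu(S'\psi)^{-v}\le1/E_\nu\psi^v\le1/E_\nu\psi.$$

By Markov's inequality, $E_P(1-\psi')\le a^{v\zeta_1}/E_\nu\psi$. Take $\zeta=v\zeta_1$. □

The orderings at different design points and in disjoint blocks are independent, so Lemma 7 gives (2.3).

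*Proof of Theorem 1.* Use the chart of Section 2 with the schemes of Lemma 6. Each requirement on $c_j$ below depends only on $j$, its scheme and $\varepsilon$. We take $c_j<1/2$ throughout.

*False alarms.* Let $E_t$ be the event that a signal is generated at time $t$ in Subsection 2.3. A pair $(j,N)$ is inspected at time $t$ with probability $1/w\le1/(\varepsilon\rho N)$. By (2.3), the $j$th scheme contributes at most

$$\frac{2J\alpha}{\varepsilon\rho}\sum_N(2\alpha N)^\zeta$$

to $\Pr_{\rm IC}(E_t)$. The grid is geometric, so the sum is $O(c_j^\zeta)$. Choose $c_j$ to make the contribution at most $2^{-j}\alpha/4$. Then $\Pr_{\rm IC}(E_t)\le\alpha/2$.

If no pair $(j,N)$ is in use, (2.2) is immediate. Otherwise let $W=\lfloor1/(2\alpha)\rfloor$. Since $d=O(N)$, we can choose $c_j$ so that $(J+1)(k+8)d\le W$ for all pairs in use. Then $E_t$ is independent of $\{T'>t-W\}$.

We now use induction, as in the local lemma of Erdős and Lovász (1975). If (2.2) holds before time $t$, then

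$$\Pr\nolimits_{\rm IC}(T'\ge t)\ge(1-\alpha)^W\Pr\nolimits_{\rm IC}(T'>t-W)\ge\tfrac12\Pr\nolimits_{\rm IC}(T'>t-W).$$

Therefore

$$\Pr\nolimits_{\rm IC}(T'=t)\le\tfrac\alpha2\Pr\nolimits_{\rm IC}(T'>t-W)\le\alpha\Pr\nolimits_{\rm IC}(T'\ge t).$$

Thus $T'$ satisfies (2.2), and Subsection 2.4 makes the IC run length geometric.

*Delay.* Fix $(F,\delta)$ and the corresponding scheme from Lemma 6, taking $\eta=r$ in part (ii). Choose a grid point $N$ with

$$(1+\varepsilon)D(\delta)\le N\le(1+\varepsilon)^2D(\delta)+1.$$

Since $D(\delta)\ge1$, the condition $\min(\tau,1/\alpha)\ge CD(\delta)$ with large $C$ ensures that $\alpha N\le c_j$ and $\tau\ge(J+1)(k+4)d$.

For $l=1,\dots,J$, let $t_l$ be the inspection time in the first interval starting at or after $\tau+d+4d(l-1)$. Then $t_1\le\tau+d+2w$ and $t_l\le\tau+4dl$. Consider the $l$th application of $\psi_N$ at time $t_l$. Its new and reference profiles lie, respectively, in

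$$\big(\tau+4d(l-1),\ \tau+4dl\big]\quad\text{and}\quad\big(\tau-(l+1)(k+4)d,\ \tau-l(k+4)d\big].$$

These intervals are disjoint and lie on the correct sides of $\tau$. Given the inspection times, the $J$ applications are therefore independent. By (2.3), each misses with probability at most $\beta=4a^\zeta/\varepsilon$.

They are also independent of $\{T'>\tau-W\}$, and $\Pr(T'>\tau)\ge\frac12\Pr(T'>\tau-W)$. So conditioning on $T'>\tau$ at most doubles the probability of any event determined by them.

If the first application misses but another rejects, the delay is at most $4Jd$. If all miss, the delay is at most the waiting time for an independent random signal, whose mean is $4/\alpha$. Hence

$${\rm ARL}_\tau(T';F,\delta)\le d+2w+8Jd\beta+8\beta^J/\alpha.$$

Now $a\le2c_j$, $d\ge\rho N$ and

$$\beta^J/\alpha\le(4/\varepsilon)^Ja^2/\alpha=2(4/\varepsilon)^JaN.$$

For small $c_j$, each of the last two terms in the delay bound is at most $\varepsilon d$. Consequently,

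$${\rm ARL}_\tau(T;F,\delta)\le(1+4\varepsilon)d+2\le(1+4\varepsilon)(1+\varepsilon)^2\rho D(\delta)+C.$$

Insert the bounds on $\rho$ from Lemma 6, and run the construction with a sufficiently small multiple of $\varepsilon$. □

*Proof of Corollary 1.* The lower bound follows from Remark 1. Let $\Phi$ be the standard normal distribution.

Take an oracle chart for $F$ whose maximal ARL over $\Theta$ is at most $D^*(\Theta,F)+1$. Apply Theorem 1(ii) to it, with true error distribution $\Phi$ and large $\tau$. By Remark 1,

$$D^*(\Theta,\Phi)\le(1+\varepsilon)I(F)D^*(\Theta,F)+C. \tag{A.5}$$

Now let $T$ be the rank chart that Theorem 1 associates with an oracle chart for $\Phi$ of maximal ARL at most $D^*(\Theta,\Phi)+1$. This chart does not depend on $F$. By (A.5) and $D^*(\Theta,F)\ge1$, the requirements of Theorem 1(ii) hold after enlarging $C$ and reducing $\eta$. That theorem and (A.5) give the upper bound, after rescaling $\varepsilon$. □

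*Proof of Proposition 1.* In each case, suppose a constant $C$ works, and fix $\tau\ge2C$. We exhibit oracles with $D\le2$ against which every rank chart satisfying (2.2) has arbitrarily large ARL.

For $R=\infty$, take $n=1$ and normal errors. For any $\alpha$, a Shewhart oracle has $D(\delta)\le2$ once $\delta$ is large. Each ordering of $t$ observations has IC probability $1/t!$. So a rank chart has $\Pr(T\le t)\le t!\,t\alpha$ under any shift. Letting $\alpha\to0$ with $t$ fixed and large gives a contradiction.

For the Laplace density $e^{-|x|}/2$, fix $\alpha$, and let $\delta\in\{-\theta,\theta\}^n$ with $\theta=n^{-3/10}$. The event $|y_{ij}-g(x_i)|\le\theta$ has IC probability $1-e^{-\theta}\sim\theta$ and OC probability $(1-e^{-2\theta})/2$. These differ by $(1-e^{-\theta})^2/2\sim\theta^2/2$. Since $n\theta^3\to\infty$, a Shewhart oracle that counts these events has $D(\delta)\to1$ uniformly in $\delta$.

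Now give $\delta$ independent uniform signs, and fix $t>\tau$. At one design point, Lemma 4(i) shows that the probability of each ordering of the first $t$ responses is $1/t!+O(\theta^2)$. The chi-square divergence from the IC law, over all design points, is therefore

$$\{1+O(\theta^4)\}^n-1\to0.$$

As $t$ is arbitrary, any sequence of rank charts satisfying (2.2) has $\liminf_n\max_\delta{\rm ARL}_\tau\ge1/\alpha$. Taking $\alpha$ small gives a contradiction. □
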